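\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\def\bR{\mathbb{R}}
\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\dx{{\Delta x}}
\def\dt{{\Delta t}}
\def\eps{\varepsilon}
\def\calF{\mathcal{F}}
\def\calR{\mathcal{R}}
\def\one{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Optimal sampling times for non-parametric estimation of Stochastic Differential Equations in any dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate the drift and the diffusion matrix of a $d$-dimensional stochastic differential equation from $N$ observations of one trajectory, where each observation time may depend on the earlier observations. First, we modify the binned estimators analyzed by Chen and Timofeyev and sharpen their mean squared error bounds. Next, we let the time-step depend on the distance to the $m$-dimensional cube on which the coefficients are wanted. The resulting errors are optimal, up to constants, among all estimators and all choices of observation times. For a $\beta$-H\"older drift the optimal mean squared error is $N^{-2\beta/(2\beta+\max(d,m+2))}$, except in codimension two, where $N$ must be replaced by $N/(\log N\log\log N)$. For an $\alpha$-H\"older diffusion matrix it is $N^{-2\alpha/\max(2\alpha+m,\,d-2)}$. In particular, the diffusion matrix at a point can be estimated at the parametric rate exactly when $d\le 2\alpha+2$.
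\end{abstract}

\section{Introduction}

Empirical stochastic models are often built by sorting the increments of a time-series into bins and averaging them. When measurements are expensive, one would like to know how accurate such a model can be for a given number of observations, and when these observations should be made.

Chen and Timofeyev \cite{CT} studied this question for a stationary scalar equation with smooth coefficients. With time-step $\dt$, bin size $\dx$ and $M$ points per bin, their main results bound the mean squared error (MSE) of the drift and diffusion estimators, up to higher-order terms, by
\begin{equation}\label{CT}
C\Big(\frac1{M\dt}+\sqrt{\dt}+\dx^2+\frac{\dx}{\sqrt{\dt}}\Big)
\qquad\text{and}\qquad C\Big(\frac1M+\dx+\dt\Big).
\end{equation}
For $N$ equidistant observations $M\asymp N\dx$, and the smallest values of these bounds are of order $N^{-1/5}$ and $N^{-1/2}$. They recommend the scaling $\dx\sim\sqrt\dt$, at which the first bound does not tend to zero, and they leave systems of equations for later work.

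Optimal rates are known for several prescribed sampling schemes. For scalar equations and sufficiently small $\dt$, the optimal MSEs are $(N\dt)^{-2\beta/(2\beta+1)}$ and $N^{-2\alpha/(2\alpha+1)}$, where $\beta$ and $\alpha$ denote the smoothness of the drift and the diffusion \cite{Hof}. The second rate becomes $N^{-2\alpha/(2\alpha+d)}$ in a $d$-dimensional divergence-form model \cite{HR}. Slower rates hold for a fixed time-step \cite{GHR} and for independent random steps \cite{ChT}, and \cite{Cho} gives a diffusion estimator which is optimal at both high and low frequency. The sequential drift estimator of \cite{GP} uses a stopping rule on a given grid. Adaptive choice of the observation times was studied in \cite{JH}, for a single unknown parameter, by dynamic programming.

In this paper we optimize over the sampling scheme as well as the estimator. Theorem \ref{main} gives the exact order of the optimal MSE for both coefficients, in every dimension and for all $\alpha,\beta>0$. In the scalar, pointwise setting of \eqref{CT} the orders are $N^{-\beta/(\beta+1)}$ and $N^{-1}$. Two further effects appear in higher dimensions. The drift rate has a transition at codimension two, with an unavoidable factor $\log N\log\log N$. The diffusion rate is limited by the difficulty of hitting small balls once $d>2\alpha+m+2$. We know of no earlier result of either kind. Whenever the target set has dimension less than $d$, both rates are polynomially faster than those of any scheme fixed in advance.

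Two ideas come from other settings. Duffie and Glynn \cite{DG} used random observation times to obtain moment conditions without discretization bias. Steps adapted to the distance from a set are the basis of the walk on spheres algorithm. Binder and Braverman \cite{BB} found a transition at codimension two in its running time, and their potential-theoretic argument is the closest precedent for Appendix \ref{apC}.

Section \ref{sec2} defines the estimators and states the main result, and section \ref{sec3} collects Gaussian estimates. In section \ref{sec4} we bound the MSE for a fixed number of points per bin. Section \ref{sec5} constructs the sampling schemes, section \ref{sec6} proves that they are optimal, and section \ref{sec7} concludes. The longer calculations are in the appendices.

\section{Non-parametric estimation with a budget of observations}
\label{sec2}

Let $X$ be a continuous, non-explosive, strong Markov weak solution of
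\[
dX_t=A(X_t)\,dt+D(X_t)\,dW_t,\qquad X_t\in\bR^d,\qquad a=DD^\top,
\]
with filtration $\calF_t$. Put $Q_R=[-R,R]^d$. For $\alpha,\beta>0$, $R\ge5$ and $L\ge1$, let $\Sigma$ be the class of such processes with the following two properties.
\begin{itemize}
\item[(H1)] On $Q_{2R}$ we have $\|A\|_{C^\beta}\le L$, $\|a\|_{C^\alpha}\le L$ and $a\ge I/L$. For an integer $s$, the class $C^s$ means that the derivatives of order $s-1$ are Lipschitz.
\item[(H2)] For every integer $T\ge1$, the event $\Omega_T$ that $X_n\in Q_R$ for at least $T/L$ of the integers $0\le n<T$ has probability at least $1-LT^{-2}$.
\end{itemize}
By the fourth-moment inequality for mixing sums, (H2) holds, with some $L$, for every stationary exponentially mixing process whose marginal law charges $Q_R$. We do not require stationarity or any growth condition. The constants $c,C>0$ depend only on $d,\alpha,\beta,R,L$. We write $\alpha'=\min(\alpha,1)$.

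\subsection{Estimators for drift and diffusion}

A \emph{bin} is a closed ball in $Q_2$. \emph{Visits} to a bin are stopping times $s_1,\dots,s_M$ such that $s_{j+1}\ge s_j+\dt$ and $X_{s_j}$ lies in the bin whenever $s_j<\infty$. Let $Y_j(u)$ be the increment $X_{s_j+u}-X_{s_j}$, replaced by zero if its norm exceeds one. The binned estimators are
\begin{equation}\label{plain}
\hat A=\frac1{M\dt}\sum_{j=1}^MY_j(\dt),\qquad
\hat a=\frac1{M\dt}\sum_{j=1}^MY_j(\dt)Y_j(\dt)^\top .
\end{equation}
Apart from the truncation, these are the estimators of \cite{CT}. If $\sup_{x\in Q_2,\,t\le1}\bE_x|X_t|^8<\infty$, the truncation changes them by $O(e^{-c/\dt})$ in $L^2$, by Lemma \ref{gauss}(a) below.

We combine neighboring bins as in local polynomial regression. Let $\phi(y)\in\bR^{n_0}$ be the vector of all monomials of degree less than $\max(\alpha,\beta)$. Fix points $\xi_1,\dots,\xi_{n_0}$ with $|\xi_l|\le1/2$ such that the matrix $V$ with columns $\phi(\xi_l)$ is invertible, and fix a small $\eta\le1/2$. The \emph{stencil} with center $z\in Q_1$ and size $H\le1$ consists of the bins $B(z+H\xi_l,\eta H)$. Let $\hat A_l,\hat a_l$ be the estimators \eqref{plain} for bin $l$. Let $\hat V$ be the matrix whose $l$-th column is
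\begin{equation}\label{Vhat}
\frac1M\sum_{j=1}^M\phi\Big(\frac{X_{s_j}+Y_j(U_j\dt)-z}{H}\Big),
\end{equation}
computed from the visits to bin $l$. The $U_j$ are independent, uniform on $[0,1]$ and independent of $X$, so each visit needs one extra observation. For $|x-z|\le H$ put
\begin{equation}\label{corr}
\tilde A(x)=\sum_l\Big[\hat V^{-1}\phi\Big(\frac{x-z}H\Big)\Big]_l\,\hat A_l
\quad\text{if }\ \|\hat V-V\|\le\frac1{2\|V^{-1}\|},
\end{equation}
and $\tilde A(x)=0$ otherwise. Define $\tilde a(x)$ in the same way from the $\hat a_l$, but with $U_j=0$.

\subsection{Sampling schemes and optimal errors}

A \emph{sampling scheme} consists of times $0=t_0<\dots<t_{N-1}$, where $t_{i+1}$ is a measurable function of $X_{t_0},\dots,X_{t_i}$ and of a random seed independent of $X$. Nothing is seen between these times, and the gaps $\tau_i=t_{i+1}-t_i$ are unrestricted. The scheme is \emph{preset} if the times depend on the seed only.

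The coefficients are wanted on
\[
K=[-1,1]^m\times\{0\}^{k},\qquad 0\le m\le d,\qquad k=d-m.
\]
For $f=A$ or $f=a$ define
\[
\calR_N(f)=\inf_{\text{schemes}}\ \inf_{\hat f}\ \sup_{\Sigma}\ \bE\int_K|\hat f(x)-f(x)|^2\,dx,
\]
where $dx$ is $m$-dimensional Lebesgue measure. For $m=0$ this is the MSE at a point. Let $\calR^0_N(f)$ be the same quantity for preset schemes.

\begin{theorem}\label{main}
Let $d\ge1$, $0\le m\le d$ and $\alpha,\beta>0$. Let $R\ge\max(5,4\sqrt d)$ and let $L$ be sufficiently large. As $N\to\infty$,
\begin{align}
\calR_N(A)&\asymp
\begin{cases}
N^{-2\beta/(2\beta+m+2)},&k\le1,\\[1mm]
\Big(\dfrac{\log N\,\log\log N}{N}\Big)^{2\beta/(2\beta+d)},&k=2,\\[2mm]
N^{-2\beta/(2\beta+d)},&k\ge3,
\end{cases}\label{rateA}\\
\calR_N(a)&\asymp N^{-2\alpha/\max(2\alpha+m,\ d-2)}.\label{ratea}
\end{align}
For preset schemes and every $m$,
\begin{equation}\label{preset}
\calR_N^0(A)\asymp N^{-2\beta/(2\beta+d+2)},\qquad \calR_N^0(a)\asymp N^{-2\alpha/(2\alpha+d)}.
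\end{equation}
The upper bounds hold for all $R\ge5$ and $L\ge1$. The lower bounds hold even if $\Sigma$ is restricted to stationary processes.
\end{theorem}

\section{Local Gaussian Estimates}
\label{sec3}

We use the following known fact (see \cite{MPZ}). If the drift is bounded and the diffusion matrix is bounded, H\"older and uniformly elliptic on $\bR^d$, then for $t\le3$ the transition density lies between $ct^{-d/2}e^{-C|x-y|^2/t}$ and $Ct^{-d/2}e^{-c|x-y|^2/t}$. The constants depend only on the dimension and on these bounds.

\begin{lemma}\label{gauss}
Assume (H1) and let $0<t\le3$.
\begin{itemize}
\item[(a)] For $x\in Q_{R+1}$ and $\rho\le1$, $\ \bP_x(\sup_{s\le t}|X_s-x|\ge\rho)\le Ce^{-c\rho^2/t}$.
\item[(b)] For every $x\in\bR^d$, the law of $X_t$ has on $Q_R$ a density $p_t(x,y)\le Ct^{-d/2}e^{-c\min(|x-y|,1)^2/t}$.
\item[(c)] For $x,y\in Q_R$ and $1/2\le t\le1$, $\ p_t(x,y)\ge c$.
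\end{itemize}
\end{lemma}

\begin{proof}
Part (a) is the exponential martingale inequality. Extend the coefficients from $Q_{2R}$ by composing them with the projection onto $Q_{2R}$, and let $\bar p$ be the resulting density. The density $p^\circ$ of $X$ killed on leaving $Q_{2R}$ is at most $\bar p$. Decompose the remaining paths according to their successive returns to $Q_{R+1}$ after leaving $Q_{2R}$. Each return contributes at most $Ce^{-c/t}$ to the density on $Q_R$. By (a), the expected number of returns before time $3$ is bounded. This gives (b).

The strong Markov property at the exit time gives $p_t^\circ\ge\bar p_t-Ce^{-c/t}$ on $Q_{R+1}\times Q_{R+1}$. Hence $p_t^\circ(x,y)\ge ct^{-d/2}$ there when $t$ is small and $|x-y|\le\sqrt t$. Chaining a fixed large number of such steps gives (c).
\end{proof}

\section{MSE for a Fixed Number of Visits}
\label{sec4}

Below, $\|\cdot\|_4$ is the $L^4$ norm restricted to the event that all the visits used are finite. Its square bounds the MSE on that event.

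\begin{proposition}\label{mse}
Assume (H1), with any initial law, and let $\dt\le1$.

(i) If $\alpha,\beta\ge2$, then for a bin with center $x_0$ and diameter $\dx$,
\[
\|\hat A-A(x_0)\|_4^2\le C\Big(\frac1{M\dt}+\dx^2+\dt^2\Big),\qquad
\|\hat a-a(x_0)\|_4^2\le C\Big(\frac1M+\dx^2+\dt^2\Big).
\]

(ii) For all $\alpha,\beta>0$, if $\eta$ is small enough and $\dt\le\eta^2H^2$, then
\[
\|\tilde A(x)-A(x)\|_4^2\le C\Big(\frac1{M\dt}+H^{2\beta}\Big),\qquad
\|\tilde a(x)-a(x)\|_4^2\le C\Big(\frac1M+H^{2\alpha}+\dt^{\alpha'}\Big).
\]
\end{proposition}

Part (i) is a routine martingale estimate, included for comparison with \eqref{CT}. Only part (ii) is used later.

\begin{proof}
Let $\zeta_j$ be a function of $U_j$ and of the path on $[s_j,s_j+\dt]$, equal to zero if $s_j=\infty$. Write $\bE_j$ for expectation given $\calF_{s_j}$ and $U_1,\dots,U_{j-1}$. If $|\bE_j\zeta_j|\le b$ and $\bE_j|\zeta_j|^4\le v^2$, Burkholder's inequality gives
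\begin{equation}\label{burk}
\Big\|\frac1M\sum_j\zeta_j\Big\|_4^2\le C\Big(\frac vM+b^2\Big).
\end{equation}
Put $y=X_{s_j}$ and $Y=Y_j$. Lemma \ref{gauss}(a) gives $\bE_j|Y(u)|^p\le C_pu^{p/2}$. Apply It\^o's formula until $X$ has moved by distance one. Up to errors $O(e^{-c/t})$, we obtain
\begin{align}
\bE_jY(t)&=\int_0^t\bE_jA(y+Y(u))\,du,\label{ito1}\\
\bE_jY(t)Y(t)^\top&=\int_0^t\bE_j\big[a+Y(u)A^\top+AY(u)^\top\big]\,du,\label{ito2}
\end{align}
where $a$ and $A$ are evaluated at $y+Y(u)$.

In case (i), Taylor's formula and $|\bE_jY(u)|\le Cu$ show that the integrands are $A(y)+O(u)$ and $a(y)+O(u)$. Apply \eqref{burk} with $b=C(\dx+\dt)$, and with $v=C/\dt$ and $v=C$ respectively.

In case (ii), each summand in \eqref{Vhat} is within $C\eta$ of $\phi(\xi_l)$ in conditional $L^4$ norm, with $C$ independent of $\eta$. For small $\eta$, the condition in \eqref{corr} can therefore fail only if the martingale part of a column exceeds a constant. This has probability at most $C/M^2$.

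Write the Taylor polynomial of $A$ at $z$, of degree $\lceil\beta\rceil-1$, as $\Pi=\Theta\,\phi((\cdot-z)/H)$. When the condition holds, $\tilde A(x)-\Pi(x)$ is a combination, with bounded weights, of the vectors $\hat A_l-\Theta\hat Ve_l$. Each of these is an average of
\[
\zeta_j=Y_j(\dt)/\dt-\Pi\big(X_{s_j}+Y_j(U_j\dt)\big).
\]
By \eqref{ito1} and the uniformity of $U_j$,
\[
\bE_j\zeta_j=\bE_j(A-\Pi)(y+Y(U_j\dt))+O(e^{-c/\dt})=O(H^\beta).
\]
Now use \eqref{burk} with $v=C/\dt$, together with $|A(x)-\Pi(x)|\le CH^\beta$. For $\tilde a$, the same argument with \eqref{ito2} gives $v=C$ and $b=C(H^\alpha+\dt^{\alpha'/2})$.
\end{proof}

\section{MSE with a State-Dependent Time-Step}
\label{sec5}

Let $h$ be small, $\Lambda=\log(1/h)$ and $r(x)=\min\{1,\max(h,\operatorname{dist}(x,K))\}$. Define
\begin{equation}\label{ell}
\ell(r)=\begin{cases}\log(er/h),&k\le1,\\ \log\Lambda,&k=2,\\ \log(e/r),&k\ge3,\end{cases}
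\qquad\qquad
\kappa=\begin{cases}h^{k-2},&k\le1,\\ \Lambda\log\Lambda,&k=2,\\ 1,&k\ge3.\end{cases}
\end{equation}
In this section $t_i$ denotes the \emph{main times}
\begin{equation}\label{rule}
t_0=0,\qquad t_{i+1}=t_i+\tau(X_{t_i}),\qquad \tau(x)=\frac{r(x)^2}{\ell_0\,\ell(r(x))},
\end{equation}
where $\ell_0\ge\eta^{-2}$ is a large constant. Further observations will be inserted between them. The factor $\ell$ makes it unlikely that the path reaches $K$ unnoticed during a long step. The quantity $\kappa$ is the resulting number of observations per unit time. The next two lemmas, proved in Appendix \ref{apA}, make this precise.

\begin{lemma}\label{cost}
There is $C_1$ such that for all $p\ge2$ and all integers $T\ge1$,
\[
\bP\big(\#\{i:t_i<T\}>C_1\kappa T\big)\le C_p(\Lambda^3/\sqrt T)^p.
\]
\end{lemma}

Let $G(H)$ equal $H$ for $d=1$, $H^2\log(e/H)$ for $d=2$, and $H^2$ for $d\ge3$.

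\begin{lemma}\label{visits}
There is $c_1>0$ with the following property. Let $h\le H\le1$ and $B=B(x_0,\eta H/2)$ with $\operatorname{dist}(x_0,K)\le H$. For any times $0=t_0<t_1<\dots$ tending to infinity with $t_{i+1}-t_i\le\tau(X_{t_i})$,
\[
\bP\Big(\Omega_T,\ \sum_{i:\,t_i<T}(t_{i+1}-t_i)\one\{X_{t_i}\in B\}<c_1TH^d\Big)\le\exp\big(-cTH^d/G(H)\big).
\]
\end{lemma}

In both schemes below, we make the steps \eqref{rule} which start before $T=\lfloor N/(4C_1\kappa)\rfloor$. If there are more than $N/4$ of them, we stop and return zero. In each case $T$ exceeds a positive power of $1/h$, so by Lemma \ref{cost} this has probability smaller than any power of $h$.

\subsection{MSE of the Drift Estimator}

Choose $h$ with $Nh^{2\beta+d}\asymp\kappa$. Then $T\asymp h^{-2\beta-d}$, and $h^{2\beta}$ has the order in \eqref{rateA}. Insert one observation at an independent uniform time within each step. At most $N$ observations are used.

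For $x\in K$, take a stencil of size $h$ with center $z\in K$ and $|x-z|\le h$. Every step starting in one of its bins has length $\dt=h^2/(\ell_0\ell(h))\le\eta^2h^2$. Use as visits the first $M=\lfloor c_1Th^d/\dt\rfloor$ main times in each bin. Return $\tilde A(x)$ if all of them occur before $T$, and zero otherwise. By Proposition \ref{mse}, Lemma \ref{visits} and (H2), the MSE at $x$ is at most
\[
C\Big(\frac1{Th^d}+h^{2\beta}+e^{-cTh^d}+T^{-2}\Big)\le Ch^{2\beta}.
\]
Integrating over $K$ gives the upper bound in \eqref{rateA}.

For a preset scheme it is enough to treat $K=Q_1$. Use the constant step $\dt=h^2/\ell_0$, which is allowed in Lemma \ref{visits}, and $T\asymp Nh^2$. The same calculation with $h=N^{-1/(2\beta+d+2)}$ gives the first upper bound in \eqref{preset}.

\subsection{MSE of the Diffusion Estimator}

Suppose first that $d\ge2$, and put $h=N^{-1/\max(2\alpha+m,\,d-2)}$. If $k\ge3$, then $T\asymp N\ge\max(h^{2-d},h^{-2\alpha})$. If $k\le2$, then $T\ge ch^{2-d-2\alpha}\Lambda^{-2}$. In both cases
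\begin{equation}\label{Tbig}
T^{-2}\le Ch^{2\alpha},\qquad TH^d/G(H)\ge c(H/h)^{\alpha'}\quad(h\le H\le1).
\end{equation}

For every $H\le1$ in $\{h,2h,4h,\dots\}$, place stencils of size $H$ on an $H$-net of $K$ with $O(H^{-m})$ points, and assign each $x\in K$ to a nearest center. At the first main time before $T$ at which $X$ lies in the concentric half-radius ball of a bin, insert a burst of $M_H=\lceil c_2H^{-2\alpha}\rceil$ observations with spacing $h^{4+2\alpha}$. For small $c_2$ and large $N$, all bursts together use at most $C\sum_HH^{-m}M_H\le N/2$ observations.

A burst lasts at most $Ch^4$, so it ends before the next main time. It leaves its bin with probability at most $Ce^{-c/h^2}$. As long as it stays in the bin, its times are visits with $\dt=h^{4+2\alpha}$. Call a stencil \emph{complete} if each of its bins receives $M_H$ visits in this way. By Lemma \ref{visits} and \eqref{Tbig},
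\[
\bP(\Omega_T,\ \text{a given stencil of size $H$ is incomplete})\le Ce^{-c(H/h)^{\alpha'}}.
\]

At $x$, use $\tilde a(x)$ from the smallest complete stencil assigned to $x$, projected onto the ball of radius $L$. Return zero if there is none. By Proposition \ref{mse}, the squared $L^4$ error at size $H$ is at most $CH^{2\alpha}$. A size $H>h$ is used only if size $H/2$ is incomplete. The Cauchy--Schwarz inequality therefore bounds the MSE by
\[
C\sum_HH^{2\alpha}e^{-c(H/h)^{\alpha'}}+Ce^{-ch^{-\alpha'}}+CT^{-2}\le Ch^{2\alpha}.
\]
This is the upper bound in \eqref{ratea}.

If $d=1$, use the seed to append an independent stationary Ornstein--Uhlenbeck coordinate. The pair satisfies (H1) and (H2) with a larger $L$. For (H2), condition on $X$ and apply the fourth-moment inequality to the new coordinate at the integer times when $X_n\in Q_R$. The rate \eqref{ratea} is the same for $(2,m)$ as for $(1,m)$, so this case follows too.

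For a preset scheme, put $h=N^{-1/(2\alpha+d)}$ and observe at the times $n$ and $n+h^{4+2\alpha}$ for $n\le T=\lfloor N/2\rfloor-1$. If $X_n\in Q_R$, then by Lemma \ref{gauss}(c), $X_{n+1}$ falls in a given bin of a stencil of size $h$ with conditional probability at least $ch^d$. By the conditional Chernoff bound, that bin receives $M\asymp Nh^d$ visits, except with probability $e^{-cM}+LT^{-2}$. Proposition \ref{mse} gives the second upper bound in \eqref{preset}.

\section{Lower Bounds for the MSE}
\label{sec6}

Fix an arbitrary scheme $t_0,\dots,t_{N-1}$ and include its seed in $\calF_0$.

\subsection{Perturbations of the Ornstein--Uhlenbeck Process}

Choose $\Psi\in C_c^\infty(B(0,1))$ with $|\partial_1^2\Psi|\le1$ and $\partial_1^2\Psi(0)\ne0$. For small $h$, choose $J\asymp h^{-m}$ points $z_j\in\frac12K$ at mutual distances at least $3h$, with $J=1$ if $m=0$. For $\theta\in\{0,1\}^J$ put
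\[
\psi_\theta(x)=\eps\sum_j\theta_j\,(\partial_1^2\Psi)\Big(\frac{x-z_j}h\Big).
\]
We use two families of processes, each started from its stationary law $\pi_\theta$:
\begin{align*}
&\text{drift family:}&&A=-x+\psi_\theta e_1,&&a=2I,&&\eps=h^\beta;\\
&\text{diffusion family:}&&A=-x,&&a=2(1+\psi_\theta)I,&&\eps=h^\alpha.
\end{align*}
They satisfy (H1) for large $L$, and all their moments are bounded uniformly in $h$ and $\theta$. Their generators satisfy $\mathcal L|x|^2\le4d-|x|^2$. Hence
\[
(1-e^{-1})\sum_{n<T}(|X_n|^2-4d)\le|X_0|^2+\mathcal M_T,
\]
where $\mathcal M$ is a martingale with $\bE\mathcal M_T^4\le CT^2$. If $R\ge4\sqrt d$ and $L\ge2$, the left side is at least $cT$ outside $\Omega_T$. This proves (H2).

Let $P^\theta_t$ be the transition semigroup. The same Lyapunov inequality, Lemma \ref{gauss}(c) on a large cube, and Harris' theorem \cite{HM} give, uniformly in $h$ and $\theta$,
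\begin{equation}\label{harris}
\|\nu P_t^\theta\|_{TV}\le Ce^{-ct}\int(1+|x|^2)\,d|\nu|\qquad\text{for signed $\nu$ with }\nu(\bR^d)=0.
\end{equation}

Let $g_t^{(\lambda)}(x,\cdot)$ be the Gaussian density with mean $e^{-t}x$ and covariance $\lambda\sigma_t^2I$, where $\sigma_t^2=1-e^{-2t}$. Then $g_t=g_t^{(1)}$ is the kernel of $P_t=P^0_t$. Let $\chi_\theta^2(x,t)$ be the $\chi^2$-divergence of $P^\theta_t(x,\cdot)$ from $P_t(x,\cdot)$. Write $x^\perp$ for the last $k$ coordinates of $x$, and put
\[
w_0(x)=e^{-|x^\perp|/h},\qquad w_s(x)=\int g_s^{(2)}(x,y)w_0(y)\,dy.
\]
Let $b(t)=\min(t,h^2)$ for the drift family and $b(t)=1$ for the diffusion family. The following bound holds for steps of every length and is proved in Appendix \ref{apB}.

\begin{lemma}\label{step}
For small $h$ there are probability measures $\mu_t$ on $[0,t]$, independent of $x$ and $\theta$, such that
\[
\chi_\theta^2(x,t)\le C\eps^2\,b(t)\int w_s(x)\,\mu_t(ds).
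\]
In the diffusion family, the density of $P^\theta_1$ is at most $Cg_1^{(3/2)}$.
\end{lemma}

Put $r_\perp=r_\perp(x)=\min\{1,\max(h,|x^\perp|)\}$. For $s\ge1$ we have $w_s\le Ch^k$. For $s\le1$, splitting the integral at $|y^\perp|=|x^\perp|/6$ gives
$w_s(x)\le e^{-|x^\perp|/(6h)}+Ch^ks^{-k/2}e^{-c|x^\perp|^2/s}$. Together with $w_s\le1$, these bounds give
\begin{equation}\label{ws}
w_s(x)\le C(h/r_\perp)^k\min\{1,(h^2+s)/r_\perp^2\}.
\end{equation}
Let $t\to\infty$ in Lemma \ref{step}, taking $|x^\perp|=1$ if $k\ge1$. Lower semicontinuity of the divergence gives $\chi^2(\pi_\theta\|\pi_0)\le C\eps^2b(1)h^k$.

Define
\[
S_\theta=\chi^2(\pi_\theta\|\pi_0)+\sum_i\chi_\theta^2(X_{t_i},\tau_i).
\]
Write $\bE_*$ for $\bE_\theta$ if $m\ge1$, and for $\bE_0$ if $m=0$.

\begin{lemma}\label{test}
There is $c_0>0$ such that, if $\bE_*S_\theta\le c_0J$ for every $\theta$, then every estimator of the perturbed coefficient has maximal risk at least $c\eps^2$.
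\end{lemma}

\begin{proof}
Let $m\ge1$. By the chain rule, the Kullback--Leibler divergence between the laws of the data under $\theta$ and $0$ is at most $\bE_\theta S_\theta$. The Varshamov--Gilbert bound gives $e^{cJ}$ functions $\psi_\theta$ at mutual distances at least $c\eps$ in $L^2(K)$, and Fano's inequality applies \cite[Lemma 2.9, Theorem 2.5]{Tsy}.

Let $m=0$. Each term of $S_1$ is known before the corresponding step is made. Stop just before the running sum would exceed $\sqrt{c_0}$. Under $\bP_0$ this happens with probability at most $\sqrt{c_0}$, and the stopped likelihood ratio has second moment at most $e^{\sqrt{c_0}}$. Thus $\bP_0(E)-\bP_1(E)\le\sqrt{c_0}+(e^{\sqrt{c_0}}-1)^{1/2}$ for every event $E$ determined by the data. Le Cam's two-point bound finishes the proof.
\end{proof}

We also need a counting argument. Call an integer $n\ge0$ \emph{active} if some $t_i$ lies in $[n-1,n+1]$. At most $3N$ integers are active, and their intervals $[n,n+1]$ cover all the intervals $[t_i,t_i+1]$. For $n\ge1$, the event that $n$ is active belongs to $\calF_{n-1}$, because the first $t_i\ge n-1$ is determined by earlier observations. Hence, for nonnegative variables $\zeta_n$ and a constant $u$,
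\begin{equation}\label{active}
\bE\zeta_0\le u,\quad \bE[\zeta_n|\calF_{n-1}]\le u\ \ (n\ge1)\qquad\Longrightarrow\qquad\bE\sum_{n\text{ active}}\zeta_n\le3Nu.
\end{equation}

\subsection{Lower Bound for the Drift}

Lemma \ref{step} and \eqref{ws} give
\[
\chi^2_\theta(x,t)\le C\eps^2h^2q(x,t),\qquad q(x,t)=(h/r_\perp)^k\min(1,t/r_\perp^2).
\]
Under $\bE_*$, the process $X^\perp$ is a stationary Ornstein--Uhlenbeck process in the filtration $\calF_t$, since for $m\ge1$ the perturbation is parallel to $K$. We claim that
\begin{equation}\label{sumq}
\bE_*\sum_iq(X_{t_i},\tau_i)\le CNh^{k-2}/\kappa .
\end{equation}
For $k\le1$ this follows from $q\le1$. The case $k=2$ is proved in Appendix \ref{apC}.

For $k\ge3$, put $f=h^kr_\perp^{-k-2}$. Starting from $x$, with probability at least $c$ we have $r_\perp(X_s)\le Cr_\perp(x)$ for all $s\le r_\perp(x)^2$. Therefore
\[
q(x,t)\le C\,\bE_x\int_0^{\min(t,1)}f(X_s)\,ds.
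\]
Whenever $X_s^\perp$ has a bounded density, the mean of $f(X_s)$ is at most $Ch^{k-2}$. So \eqref{active}, with $\zeta_n=\int_n^{n+1}f(X_s)\,ds$, proves \eqref{sumq}.

It follows that $\bE_*S_\theta\le CNh^{2\beta+k}/\kappa$. This is at most $c_0J$ if $Nh^{2\beta+d}=c\kappa$ with $c$ small. Lemma \ref{test} gives the lower bound in \eqref{rateA}.

\subsection{Lower Bound for the Diffusion}

Lemma \ref{step} gives $S_\theta\le CNh^{2\alpha}$. Lemma \ref{test}, with $Nh^{2\alpha+m}$ equal to a small constant, yields $\calR_N(a)\ge cN^{-2\alpha/(2\alpha+m)}$. It remains to prove $\calR_N(a)\ge cN^{-2\alpha/(d-2)}$ for $d\ge3$.

Let $\theta$ and $\theta'$ differ only in coordinate $j$, and put $B=B(z_j,h)$. From a common starting point, the two processes have the same law until they hit $B$. After a hit, either process spends mean time at least $ch^2$ in $B(z_j,2h)$ during the next unit of time. By Lemma \ref{gauss}(b), the mean time spent in that ball during $[n,n+2]$, given $\calF_{n-1}$, is at most $Ch^d$. Hence
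\begin{equation}\label{hit}
\bP(X\text{ hits $B$ during }[n,n+1]\,|\,\calF_{n-1})\le Ch^{d-2}.
\end{equation}
By stationarity, the unconditional bound also holds for $n=0$.

A long step may well contain a hit, but an early hit is forgotten. Let $0\le\mu\le\mu'P_1^\theta$ for some probability measure $\mu'$, and put $u_n=\min(1,t-n)$. Then
\[
\mu P^\theta_t-\mu P_t^{\theta'}=\sum_{0\le n<t}\nu_nP^{\theta'}_{t-n-u_n},\qquad \nu_n=\mu P_n^\theta(P^\theta_{u_n}-P^{\theta'}_{u_n}).
\]
Only paths which hit $B$ in the last time interval contribute to $\nu_n$, and they have bounded second moments after the hit. Thus $\int(1+|x|^2)\,d|\nu_n|\le Ch^{d-2}$ by \eqref{hit}. Now \eqref{harris} gives
\begin{equation}\label{forget}
\sup_t\|\mu P^\theta_t-\mu P^{\theta'}_t\|_{TV}\le Ch^{d-2}.
\end{equation}
Taking $\mu=\pi_\theta$ and $t\to\infty$ gives $\|\pi_\theta-\pi_{\theta'}\|_{TV}\le Ch^{d-2}$.

Remove from both laws of the data the paths which hit $B$ during one of the intervals $[t_i,t_i+\min(\tau_i,1)]$. By \eqref{active} and \eqref{hit}, the removed mass is at most $CNh^{d-2}$. What remains is generated by sub-probability transition kernels. The two kernels coincide when $\tau_i\le1$. When $\tau_i>1$ they differ by at most $Ch^{d-2}$, by \eqref{forget} applied to the killed law at time one. So the two laws of the data are within $CNh^{d-2}$ in total variation.

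Choose $h$ so that $Nh^{d-2}$ is a small constant. Assouad's lemma \cite[Theorem 2.12]{Tsy} gives a risk of at least $cJh^m\eps^2\ge ch^{2\alpha}$. This proves \eqref{ratea}.

\subsection{Preset Schemes}

Under $\bE_*$, the stationary density of $X^\perp$ is bounded. It is Gaussian in the drift family, and for the diffusion family we use the last statement of Lemma \ref{step}. For $s\le1$ we have $\int w_s\,dx^\perp\le Ch^k$, and for $s\ge1$ we have $w_s\le Ch^k$. Conditioning on the seed, we obtain $\bE_*S_\theta\le CN\eps^2b(1)h^k$. Lemma \ref{test} applies when $Nh^{2\beta+2+d}$, respectively $Nh^{2\alpha+d}$, is a small constant. This proves the lower bounds in \eqref{preset} and completes the proof of Theorem \ref{main}.

\section{Conclusion}
\label{sec7}

Theorem \ref{main} determines how accurately $N$ observations of a trajectory can identify its drift and diffusion. If the times must be fixed in advance, or if the drift is wanted on a full-dimensional region, the scaling $\dx\sim\sqrt\dt$ proposed in \cite{CT} attains the optimal drift rate, provided the bins are combined as in \eqref{corr}. For every lower-dimensional target, the rule \eqref{rule} does polynomially better and cannot be improved in order. Running the two schemes of section \ref{sec5} together, with half of the budget each, attains both optimal rates at once.

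The schemes use the parameters of the class $\Sigma$ and assume exact measurements at closely spaced times. We have not optimized the constants or tested the schemes numerically.

\appendix
\section{Number of Observations and Number of Visits}
\label{apA}

The step $\tau$ is a nondecreasing function of $r$, changes by a bounded factor when $r$ is doubled, and is at most $1/4$. Also $1\le\ell\le C\Lambda$. Summing over $r\le1$ in $\{h,2h,4h,\dots\}$, we get from \eqref{ell}
\begin{equation}\label{kap}
\sum_r\ell(r)r^{k-2}\le C\kappa.
\end{equation}

\begin{proof}[Proof of Lemma \ref{cost}]
For every $x$ we have $\bE_x\int_0^{\tau(x)}ds/\tau(X_s)\ge c$. This is clear if $r(x)=1$. Otherwise, by Lemma \ref{gauss}(a), $r(X_s)\le2r(x)$ throughout the step with probability at least $1/2$. Hence, for every stopping time $S$,
\begin{equation}\label{count}
\bE\big[\#\{i:S\le t_i<S+1\}\,\big|\,\calF_S\big]\le C\,\bE\Big[\int_S^{S+2}\frac{ds}{\tau(X_s)}\,\Big|\,\calF_S\Big].
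\end{equation}
By Lemma \ref{gauss}(b), $\bP_x(r(X_s)\le r)\le C\min(1,r/\sqrt s)^k$ for $s\le3$ and $h\le r\le1$.

Let $N_n$ be the number of main times in $[n,n+1)$. For $n\ge1$, \eqref{kap} and \eqref{count} give $\bE[N_n|\calF_{n-1}]\le C\kappa$. Moreover, the right side of \eqref{count} is always at most
\[
C\sum_r\ell(r)\,r^{\min(k,2)-2}\Lambda\le\bar\kappa:=C\kappa\Lambda^3.
\]
Restarting after every $\lceil2\bar\kappa\rceil$ observations and using Markov's inequality, we get $\bP(N_n>j\lceil2\bar\kappa\rceil)\le2^{-j}$. So $\bE N_n^p\le C_p\bar\kappa^p$ for all $n\ge0$. The variables $N_n-\bE[N_n|\calF_{n-1}]$ are martingale differences along even $n$ and along odd $n$. Burkholder's and Markov's inequalities complete the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{visits}]
Put $\rho=\eta H/2$ and $B'=B(x_0,\rho/2)$. Call a time $s$ \emph{good} if $X_s\in B'$ and there is no $u\le s$ with $X_u\notin B$ and $s-u\le\tau(X_u)$. This depends only on the path during $[s-1/4,s]$. A step containing a good time must start in $B$. It is therefore enough to bound from below the measure of the good times in $[0,T]$.

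\smallskip\noindent{\bf Step 1: probability of a good time.}
Let $X_0=x\in Q_R$ and $1/2\le s\le1$. The constants in this step do not depend on $\ell_0$. By Lemma \ref{gauss}(c), $\bP_x(X_s\in B')\ge c\rho^d$.

Put $\rho_j=2^j\rho$, and let $j_*$ be the last index with $\rho_j\le1$. Cover the complement of $B$ by the shells $\rho_j\le|y-x_0|\le2\rho_j$ for $j<j_*$, and by the last shell $|y-x_0|\ge\rho_{j_*}$. On shell $j$,
\[
r(y)\le r_j:=\min\{1,(2+2/\eta)\rho_j\},\qquad \tau(y)\le\delta_j:=\frac{r_j^2}{\ell_0\ell(r_j)}.
\]
The probability of meeting shell $j$ during $[s-\delta_j,s]$ is at most $C\rho_j^d$. This is trivial for $j=j_*$. For $j<j_*$ and large $\ell_0$, such a meeting is followed by $X_s\in B(x_0,3\rho_j)$ with probability at least $1/2$, and $X_s$ has a bounded density on that ball.

Given the path up to the first such meeting, Lemma \ref{gauss}(b) bounds the probability of $X_s\in B'$ by
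\[
C\rho^d\sup_{v\le\delta_j}v^{-d/2}e^{-c\rho_j^2/v}\le C(\rho/\rho_j)^de^{-c\ell_0\ell(r_j)}.
\]
Thus
\[
\bP_x(X_s\in B',\ s\text{ is not good})\le C\rho^d\sum_{j\le j_*}e^{-c\ell_0\ell(r_j)}.
\]
The $r_j$ form a geometric sequence in $[h,1]$, followed by a bounded number of ones. For $k\ne2$ the sum is therefore dominated by a geometric series, and for $k=2$ it is at most $C\Lambda^{1-c\ell_0}$. In each case it tends to zero as $\ell_0\to\infty$, uniformly in $h$ and $H$. Fixing a large $\ell_0$, we get $\bP_x(s\text{ is good})\ge cH^d$.

\smallskip\noindent{\bf Step 2: concentration.}
Let $Z_n$ be the measure of the good times in $[n+1/2,n+1]$. Step 1 and Lemma \ref{gauss}(b) give, on $\{X_n\in Q_R\}$,
\[
\bE[Z_n|\calF_n]\ge cH^d,\qquad
\bE[Z_n^2|\calF_n]\le CH^d\int_0^1\min(1,H/\sqrt v)^d\,dv\le CH^dG(H).
\]
Let $\lambda$ be a small multiple of $1/G(H)$. Since $e^{-z}\le1-z+z^2/2$ for $z\ge0$,
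\[
\bE[e^{-\lambda Z_n}|\calF_n]\le\exp\big(-2c_1\lambda H^d\one\{X_n\in Q_R\}L\big)
\]
for a small $c_1>0$. Hence $\exp\big(\lambda\sum_{n<T}(2c_1LH^d\one\{X_n\in Q_R\}-Z_n)\big)$ has mean at most one. On the event in the lemma it is at least $e^{c_1\lambda TH^d}$, and Markov's inequality applies.
\end{proof}

\section{Information in a Single Step}
\label{apB}

Here we prove Lemma \ref{step}, dropping $\theta$ from $\psi$ and $\chi$. The function $\psi$ is the second $x_1$-derivative of a function bounded by $C\eps h^2$. Both functions are supported in $\mathcal T=\{|y^\perp|\le h\}$, and $\one_{\mathcal T}\le e\,w_0$.

\smallskip\noindent{\bf Step 1: short steps in the diffusion family.}
We use the classical parametrix method. Put $\tilde p_t(x,y)=g_t^{(1+\psi(y))}(x,y)$. It\^o's formula, applied to $\int\tilde p_{t-s}(X_s,y)F(y)\,dy$, gives for the kernel $p^\theta$ of $P^\theta$
\begin{equation}\label{param}
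p_t^\theta(x,y)=\tilde p_t(x,y)+\int_0^t\!\!\int p_s^\theta(x,z)\mathcal H_{t-s}(z,y)\,dz\,ds,
\end{equation}
where $\mathcal H_t(z,y)=(\psi(z)-\psi(y))\nabla_z^2\tilde p_t(z,y)$ and $\nabla^2$ is the Laplacian. Since $\psi$ is supported in $Q_2$, for $t\le1$ we have $|\psi(z)-\psi(y)|\le C\eps h^{-\alpha'}(|y-e^{-t}z|+t)^{\alpha'}$. Hence, for $\eps\le1/4$,
\[
|\mathcal H_t(z,y)|\le C\eps h^{-\alpha'}t^{\alpha'/2-1}g_t^{(3/2)}(z,y)\big(\one_{\mathcal T}(z)+\one_{\mathcal T}(y)\big).
\]
Each $g^{(\lambda)}$ satisfies the Chapman--Kolmogorov equation, and $\eps h^{-\alpha'}\le1$. Iterating \eqref{param} therefore gives $p^\theta_t\le Cg_t^{(3/2)}$ for $t\le1$.

We also have $|\tilde p_t-g_t|\le C\eps\one_{\mathcal T}(y)g_t^{(3/2)}$. For $s\le h^2$, comparison of the Gaussian exponents gives $\one_{\mathcal T}(z)g_s^{(3/2)}(x,z)\le Cw_0(x)g_s^{(7/4)}(x,z)$. Inserting these bounds in \eqref{param}, we get $|p_t^\theta-g_t|\le C\eps w_0(x)g_t^{(7/4)}$ for $t\le h^2$. Since $7/4<2$, the integral of $(g_t^{(7/4)})^2/g_t$ is bounded. Thus
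\begin{equation}\label{short}
\chi^2(x,t)\le C\eps^2w_0(x)\qquad(t\le h^2).
\end{equation}

\smallskip\noindent{\bf Step 2: the first-order term.}
By duality, $\chi(x,t)$ is the supremum of $|P^\theta_tF(x)-P_tF(x)|$ over $F\in C_c^\infty$ with $P_tF^2(x)\le1$. Fix such an $F$. Put $\omega_u=e^{-u}/\sigma_u\le(2u)^{-1/2}$. Differentiating the Gaussian kernel gives, for derivatives of order $j\le4$,
\[
|\partial^jP_uF|\le C\omega_u^j(P_uF^2)^{1/2},\qquad |\partial_y^jg_s|^2/g_s\le C\sigma_s^{-2j}g_s^{(2)}.
\]
Let $u=t-s$. In the drift family put $f_s=\psi\,\partial_1P_uF$ and $n=1$. In the diffusion family put $f_s=\psi\nabla^2P_uF$ and $n=2$. Then
\begin{equation}\label{first}
(P_sf_s^2(x))^{1/2}\le C\eps\omega_u^n,\qquad
|P_sf_s(x)|\le C\eps\,w_s(x)^{1/2}\,\omega_u^n\min\{1,h^2(\sigma_s^{-1}+\omega_u)^2\}.
\end{equation}
The first entry of the minimum follows directly from the Cauchy--Schwarz inequality. The second follows from it after integrating by parts twice in $y_1$, which removes both derivatives from $\psi$.

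The minimum is at most $Ch/\sigma_s+C\min(1,h^2\omega_u^2)$. Moreover,
\[
\int_0^t\frac{\omega_{t-s}}{\sigma_s}\,ds\le C,\qquad \int_0^\infty\omega_u\min(1,h^2\omega_u^2)\,du\le Ch,\qquad\int_0^t\omega_u\,du\le C\min(1,\sqrt t).
\]
Therefore
\begin{equation}\label{mass}
\int_0^t\omega_{t-s}\min\{1,h^2(\sigma_s^{-1}+\omega_{t-s})^2\}\,ds\le C\min(h,\sqrt t).
\end{equation}

\smallskip\noindent{\bf Step 3: iteration.}
We show that
\begin{equation}\label{volt}
\chi(x,t)\le\int w_s(x)^{1/2}\,\nu_t(ds)+\int\chi(x,s)\,\lambda_t(ds),
\end{equation}
where $\nu_t$ and $\lambda_t$ are positive measures on $[0,t]$, independent of $x$ and $\theta$, with masses at most $C\eps\, b(t)^{1/2}$ and $1/2$. For every bounded $f$ we have $|P_s^\theta f|\le|P_sf|+\chi(x,s)(P_sf^2)^{1/2}$ at $x$.

In the drift family, It\^o's formula gives $P_t^\theta F-P_tF=\int_0^tP_s^\theta f_s\,ds$. So \eqref{volt} follows from \eqref{first} and \eqref{mass}, and $\lambda_t$ has mass at most $C\eps$.

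In the diffusion family, \eqref{short} gives \eqref{volt} for $t\le h^2$, with $\lambda_t=0$. For $t>h^2$, put $t'=t-h^2$ and $f=(P^\theta_{h^2}-P_{h^2})F$. Then
\[
P_t^\theta F-P_tF=P^\theta_{t'}f+\int_0^{t'}P^\theta_sf_s\,ds.
\]
By \eqref{short}, $f^2\le C\eps^2w_0P_{h^2}F^2$. So the first term is at most $C\eps\,w_{t'}(x)^{1/2}+C\eps\chi(x,t')$. In the integral we have $\omega_u\le1/h$, so \eqref{first} and \eqref{mass} give $\nu_t$ a mass of at most $C\eps$. The mass of $\lambda_t$ is at most $C\eps(1+\int_{h^2}^\infty\omega_u^2\,du)\le C\eps\Lambda$, which is less than $1/2$ for small $h$.

Now iterate \eqref{volt}. In the diffusion family the iteration terminates, because $\lambda_t$ is carried by $[0,t-h^2]$. In the drift family the remainder tends to zero, because $\sup_{s\le t}\chi(x,s)<\infty$ by Girsanov's theorem. Since $b$ is nondecreasing, we obtain $\chi(x,t)\le\int w_s(x)^{1/2}\bar\nu_t(ds)$ with $\bar\nu_t$ of mass at most $C\eps\,b(t)^{1/2}$. Normalizing $\bar\nu_t$ and applying Jensen's inequality proves the lemma. \qed

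\section{Codimension Two}
\label{apC}

Here we prove \eqref{sumq} for $k=2$. For $y\in\bR^2$ put
\[
\varrho(y)=\sqrt{h^2+|y|^2},\qquad v(y)=-\log\varrho(y),\qquad \Phi(v)=v_+^2\log(1+v_+).
\]
The function $\Phi$ is $C^2$, convex and nondecreasing, and $\Phi''(v)\le C\log(2+v_+)$. Let $y=x^\perp$ and $Y=e^{-t}y+\sigma_tZ$, where $Z$ is standard normal in $\bR^2$. We show that for all $x$ and $t$,
\begin{equation}\label{lyap}
\bE\,\Phi(v(Y))\le\Phi(v(y))+C-c\,\Lambda\log\Lambda\ q(x,t).
\end{equation}
Summing over the steps then gives \eqref{sumq}, since $\Phi\ge0$ and $\bE_*\Phi(v(X_0^\perp))\le C$.

Write $\varrho=\varrho(y)$ and $v=v(y)$. Fix a small constant $\varrho_0$, and let $h$ be so small that $\sqrt h\le\varrho_0/2$. If $\varrho>\sqrt h$, then $q\le Ch$, so the last term in \eqref{lyap} is bounded. If $\varrho>\varrho_0$, the density of $Y$ on $\{|z|\le\varrho_0/10\}$ is bounded uniformly in $t$, so the left side is bounded too. We may therefore assume that $\varrho\le\varrho_0$. Put $u=\min(1,t/\varrho^2)$ and $\bar v=\bE v(Y)$.

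\smallskip\noindent{\bf Step 1: the mean.}
We claim that, with a small $c$,
\begin{equation}\label{mean}
\bar v\le v+\varrho^2-\delta,\qquad \delta=c\big(u\,h^2/\varrho^2+e^{-4/u}\big)\le1.
\end{equation}
For $t>1$ we have $\bar v\le C\le v-1$ if $\varrho_0$ is small. Let $t\le1$, and let $B$ be a planar Brownian motion. Then $Y$ has the law of $e^{-t}(y+B_{e^{2t}-1})$. Since $v(e^{-t}z)\le t+v(z)$ and $\frac12\nabla^2v(z)=-h^2\varrho(z)^{-4}$,
\[
\bar v\le v+t-\Gamma,\qquad\Gamma=\int_0^t\bE\,\frac{h^2}{\varrho(y+B_s)^4}\,ds.
\]
Restricting to $s\le\varrho^2$ and $|B_s|\le\varrho$ gives $\Gamma\ge cuh^2/\varrho^2$. Restricting instead to $|y+B_s|\le h$ gives
\[
\Gamma\ge c\int_0^ts^{-1}e^{-2\varrho^2/s}\,ds\ge ce^{-4/u}.
\]
If $t>\varrho^2$, the same integral gives $\Gamma\ge c\log(1+t/\varrho^2)\ge ct\log(1+\varrho^{-2})\ge2t$ for small $\varrho_0$. So $t\le\varrho^2+\Gamma/2$ for all $t\le1$, and \eqref{mean} follows.

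\smallskip\noindent{\bf Step 2: the fluctuations.}
We have $v(Y)=-\log\sigma_t-\log|p+(0,Z)|$, where $p=(h,e^{-t}y)/\sigma_t\in\bR^3$. The second and third absolute central moments of $\log|p+(0,Z)|$ are at most $C\min(1,|p|^{-2})$. For $|p|\le2$ this holds because all powers of the logarithm are locally integrable. For $|p|>2$, the variable differs from $\log|p|$ by at most $2|Z|/|p|$ on $\{|Z|\le|p|/2\}$. By the Cauchy--Schwarz inequality, the complementary event contributes at most $Ce^{-c|p|^2}$. Since $|p|\ge c\varrho/\sqrt t$ for $t\le1$, and $u=1$ for $t>1$,
\[
\bE|v(Y)-\bar v|^2+\bE|v(Y)-\bar v|^3\le Cu.
\]

\smallskip\noindent{\bf Step 3: combining the two.}
Expand $\Phi$ around $\bar v$, and then use \eqref{mean} and convexity:
\begin{align*}
\bE\,\Phi(v(Y))&\le\Phi(\bar v)+Cu\log v\\
&\le\Phi(v)+\varrho^2\Phi'(v+1)-\delta\,\Phi'(v-1)+Cu\log v\\
&\le\Phi(v)+C-c\,v\log v\ \frac{uh^2}{\varrho^2}+\big(Cu-c\,v\,e^{-4/u}\big)\log v.
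\end{align*}
The last term is bounded above. Indeed, if $u\le8/\log v$ it is at most $8C$. Otherwise $ve^{-4/u}\ge\sqrt v$, and the term is negative for large $v$. Finally, if $\varrho\le\sqrt h$, then $v\ge\Lambda/2$ and $uh^2/\varrho^2\asymp q(x,t)$. This proves \eqref{lyap}. \qed

\end{document}
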